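# Sharp Efficiency Bounds for the Spatio-Functional Expectile Shortfall Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expectile shortfall regression has been proposed for spatial functional data as a more efficient substitute for the shortfall based on the Value at Risk (VaR). We determine how large the gain in estimation accuracy can be when the two thresholds are matched. The reference conditional law is assumed to have an interval as its support and a moment of order above two. Under polynomial mixing, a local dependence condition and an $L^2$-Hölder condition, we find the exact local minimax errors of both shortfalls at almost every level. Their squared ratio, expectile over VaR, tends to a number $R$ that depends only on the law and the level. For every log-concave law and every level, $3/4<R<5/2$. For every law that has a density and is unbounded above, the log-odds average of $R$ over high levels has upper limit at least $5/2$. Without a density, this constant falls to $1/2$. All four constants are sharp.

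**Keywords:** expected shortfall; expectile regression; functional data; random field; relative efficiency; minimax lower bound; log-concavity

**MSC:** 62G08; 62G20; 62G32; 60E15

## 1. Introduction

A shortfall is the mean loss beyond a threshold, and the threshold is usually a quantile. Alamari, Almulhim, Kaid and Laksaci [1] replace it by an expectile, for a response observed with a functional covariate on a lattice. They state an almost complete convergence rate for a kernel estimator and describe the new shortfall as more efficient than the standard one. They support this by the properties of expectiles and by a data example, without a formal comparison. We give efficiency its usual statistical meaning and ask how far the claim can hold. The two problems have the same rate in regular cases, so the answer lies in the constants.

Kernel estimation on mixing random fields goes back to Tran [2]; see [3] for regression. We use the blocking method of these papers. Our criterion, which bounds overestimation and underestimation separately, is that of Huber [4]. The idea of matching a linear smoother with a least favorable pair of alternatives is taken from [5,6].

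Nonparametric estimation of the VaR shortfall is studied in [7,8] and, for functional covariates, in [9]. Expectiles were introduced in [10], and their limit theory is given in [11,12]. Taylor [13] linked them to the expected shortfall. The mean beyond an expectile is compared with quantile-based measures at extreme levels in [14,15], under extreme value conditions. A limit theorem for an expectile-based shortfall in semiparametric regression appears in [16]. To our knowledge, these works do not bound the relative accuracy of the two shortfalls over a nonparametric family of laws. The model for such a bound is the theorem of Hodges and Lehmann [17] on the Wilcoxon test.

We first show that an explicit variance ratio $R$ governs the comparison for all estimators (Theorem 1). We then prove sharp bounds on $R$. Under log-concavity, the expectile threshold reduces the minimax error by less than $13.4\%$ and can increase it by $58\%$ (Theorem 2). For an arbitrary density, it can be at least as accurate at all high levels only if the loss is bounded above (Theorem 3).

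Section 2 defines the model and the ratio. Section 3 states the results, Section 4 gives the extremal examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Model and Estimators

Let $(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. It is observed on a rectangle with sides $n_1,\dots,n_N$, which tend to infinity with bounded ratios. Put $n=n_1\cdots n_N$. Fix $\mathfrak z\in\mathcal F$, let $\phi(r)=\mathbb P(d(A,\mathfrak z)\le r)$, and let $F_x$ be the law of $B$ given $A=x$.

For $p\in(0,1)$, the expectile $e_p(G)$ of a law $G$ is the solution $t$ of
$$p\int(y-t)_+\,dG=(1-p)\int(t-y)_+\,dG .$$
The expectile shortfall and the VaR shortfall are
$$\Theta_E(G)=\frac{\int y\,\mathbb 1_{y>e_p(G)}\,dG}{\int \mathbb 1_{y>e_p(G)}\,dG},\qquad \Theta_Q(G)=\min_t\Big\{t+\frac1\alpha\int(y-t)_+\,dG\Big\}.$$
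The minimum is attained at the $(1-\alpha)$-quantiles of $G$ [18]. The regression targets are $\Theta_E(F_{\mathfrak z})$ and $\Theta_Q(F_{\mathfrak z})$.

Let $K$ be a kernel that lies between two positive constants on $[0,1]$ and vanishes elsewhere. Set
$$K_{\mathbf i}=K\big(d(A_{\mathbf i},\mathfrak z)/r\big),\qquad \widehat F=\frac{\sum_{\mathbf i}K_{\mathbf i}\,\delta_{B_{\mathbf i}}}{\sum_{\mathbf i}K_{\mathbf i}},\qquad m=\frac{n(\mathbb EK_{\mathbf 0})^2}{\mathbb EK_{\mathbf 0}^2}\asymp n\phi(r).$$
The Nadaraya–Watson estimators are $\Theta_E(\widehat F)$ and $\Theta_Q(\widehat F)$, taken to be zero when undefined. Formula (5) of [1] divides by the total weight, so it estimates the numerator of $\Theta_E$. We divide by the weight of the exceedances.

Throughout, $F$ is a reference law whose support is a nondegenerate interval and which has a finite moment of some order $q>2$. For $Y\sim F$, write
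$$e=e_p(F),\qquad \alpha=\mathbb P(Y>e),\qquad \beta=1-\alpha .$$
We use this $\alpha$ in $\Theta_Q$. Then $\Theta_E(F)=\Theta_Q(F)$, so both methods estimate the same number at $F$.

Call $p$ *regular* if the distribution function of $F$ has a finite derivative $f$ at $e$. Almost every level is regular, as shown in the proof of Theorem 3. Let $T$ and $c_+$ be the mean and the coefficient of variation of $Y-e$ given $Y>e$. Let $S$ and $c_-$ be those of $e-Y$ given $Y\le e$. Define
$$\lambda=\frac f\alpha\,\frac{ST}{S+T},\qquad \psi(y)=\frac{(y-e)_+}{\alpha T}-\frac{(e-y)_+}{\beta S},$$
$$g_E(y)=\frac{(y-e-T)\mathbb 1_{y>e}}{\alpha}+\lambda T\psi(y),\qquad g_Q(y)=\frac{(y-e)_+}{\alpha}-T .$$
Both $g_E$ and $g_Q$ are centered under $F$. Conditioning on the two sides of $e$ gives their variances,
$$V_E=\frac{T^2}{\alpha}\Big[(1+\lambda)^2c_+^2+\frac{\lambda^2}{\beta}(1+\alpha c_-^2)\Big],\qquad V_Q=\frac{T^2}{\alpha}(c_+^2+\beta),$$
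which are positive. The object of this paper is
$$R=R_F(p)=\frac{V_E}{V_Q}=\frac{(1+\lambda)^2c_+^2+\lambda^2(1+\alpha c_-^2)/\beta}{c_+^2+\beta}.\tag{1}$$
Values below one favor the expectile shortfall.

## 3. Main Results

Fix the law of $A$, with $\phi(0)=0$ and $\phi(r)>0$ for $r>0$. Fix also $b>0$, $\zeta>0$, $a\ge1$ and $C_0\ge4\int(1+|y|)^q\,dF$. Define $\varepsilon_n\to0$ by
$$n\,\mathbb E\big[(\varepsilon_n-d(A,\mathfrak z)^b)_+^2\big]=\zeta^2.\tag{2}$$
Norms and inner products are those of $L^2(F)$. Let $\mathcal P_n$ be the class of stationary fields with this covariate law that satisfy the following hypotheses.

**(H1)** If $E,E'$ are events generated by the pairs $(A_{\mathbf i},B_{\mathbf i})$ on disjoint finite sets $\mathcal X,\mathcal X'$, then
$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le C_0\min(|\mathcal X|,|\mathcal X'|)\operatorname{dist}(\mathcal X,\mathcal X')^{-\theta},$$
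where $\theta>8aN+qN/(q-2)$ is fixed.

**(H2)** For $\mathbf i\ne\mathbf j$ and $r>0$, we have $\mathbb P(d(A_{\mathbf i},\mathfrak z)\le r,\ d(A_{\mathbf j},\mathfrak z)\le r)\le C_0\phi(r)^{1+1/a}$.

**(H3)** We have $\mathbb E[|B|^q\mid A]\le C_0$ and, for $\mathbf i\neq\mathbf j$, $\mathbb E[(1+|B_{\mathbf i}|)(1+|B_{\mathbf j}|)\mid A_{\mathbf i},A_{\mathbf j}]\le C_0$.

**(H4)** For $d(x,\mathfrak z)\le1$, we have $dF_x=(1+h_x)\,dF$, with $\|h_x-h_{\mathfrak z}\|\le d(x,\mathfrak z)^b$ and $\|h_{\mathfrak z}\|\le C_0\varepsilon_n$.

*Comments on the hypotheses.* (H1)–(H3) are versions of the mixing, local dependence and moment conditions of [1]. We have not optimized $\theta$. (H4) describes a Hölder neighborhood of $F$ in a norm that refers to neither shortfall. A Hölder constant can be absorbed into $d$. By (2), $\varepsilon_n$ has the order of $\inf_r\{r^b+(n\phi(r))^{-1/2}\}$. This is the rate of [1] without its logarithm, since we work at a fixed confidence level.

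Let $\Phi$ be the standard normal distribution function. For $j\in\{E,Q\}$, the *minimax error* $\Delta_{n,j}$ is the infimum of all $\Delta$ for which some estimator $\widetilde\Theta$ satisfies
$$\sup_{\mathcal P_n}\ \max\Big\{\mathbb P\big(\widetilde\Theta-\Theta_j(F_{\mathfrak z})>\Delta\big),\ \mathbb P\big(\widetilde\Theta-\Theta_j(F_{\mathfrak z})<-\Delta\big)\Big\}\le\Phi(-\zeta).$$

**Theorem 1.** *Let $p$ be regular and $j\in\{E,Q\}$.*

*(a) We have $\Delta_{n,j}\sim\sqrt{V_j}\,\varepsilon_n$. Hence $\Delta_{n,E}^2/\Delta_{n,Q}^2\to R_F(p)$.*

*(b) Consider a fixed field satisfying (H1)–(H4) with $F_{\mathfrak z}=F$. If $m\to\infty$ and $mr^{2b}\to0$, then $\sqrt m\,(\Theta_j(\widehat F)-\Theta_j(F))$ converges in law to $\mathcal N(0,V_j)$.*

Thus $R$ compares the two estimation problems as well as the two kernel estimators. It does not depend on the kernel, the small ball function or the spatial dependence.

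**Theorem 2.** *(a) If $F$ has a log-concave density, then every $p\in(0,1)$ is regular and*
$$\frac34<R_F(p)<\frac52 .$$

*(b) If $p$ is regular and $F$ has a nonincreasing density on $(e,\infty)$, then $R_F(p)>1/4$.*

*As bounds over all such laws and levels, the three constants are best possible. The last is best possible even among symmetric unimodal laws.*

We now drop all shape conditions and average over levels. Write $\tau=\ln\{p/(1-p)\}$, regard $\alpha$ and $R$ as functions of $\tau$, and put
$$\gamma=\min\Big\{1,\ \limsup_{\tau\to\infty}\frac{\ln(1/\alpha(\tau))}{\tau}\Big\}.$$

**Theorem 3.** *(a) Let $F$ have a density. For any $\tau_0\in\mathbb R$ and $U>0$,*
$$\frac1U\int_{\tau_0}^{\tau_0+U}R\,d\tau\ \ge\ 2\Lambda^2+\frac\Lambda2-\frac{5}{2U},\qquad \Lambda=\min\Big\{1,\ \frac1U\ln\frac{\alpha(\tau_0)}{\alpha(\tau_0+U)}\Big\}.\tag{3}$$
*Consequently,*
$$\overline R:=\limsup_{U\to\infty}\frac1U\int_{\tau_0}^{\tau_0+U}R\,d\tau\ \ge\ 2\gamma^2+\frac\gamma2 .$$
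*For each $\gamma\in(0,1]$, some law attains equality.*

*(b) If $F$ has a density and is unbounded above, then $\overline R\ge5/2$. If $F$ has a bounded density, then $\overline R\ge3/4$. Both constants are attained.*

*(c) If $F$ is unbounded above, with or without a density, then*
$$\limsup_{U\to\infty}\frac1U\int_{\tau_0}^{\tau_0+U}\min(R,1)\,d\tau\ge\frac12 .$$
*There is a continuous singular law, unbounded above, with $\overline R=1/2$. There is also a law with a smooth positive density on $(0,\infty)$ for which $R\to1/2$ as $\tau\to\infty$ outside a set of finite Lebesgue measure.*

In particular, suppose that $F$ has a density and that $R_F(p)\le1$ for almost all $p$ near one. Then $F$ is bounded above and $\gamma\le(\sqrt{33}-1)/8\approx0.593$.

## 4. Extremal Examples

The following examples prove all the sharpness statements. Put $v=2c_+^2/(1+c_+^2)\in(0,2)$. By (1),
$$R\ge\frac{(1+\lambda)^2c_+^2+\lambda^2}{1+c_+^2}=\lambda^2+\Big(\lambda+\frac12\Big)v.\tag{4}$$
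The difference between the two sides tends to zero when $\alpha\to0$ with $\lambda$ and $c_-$ bounded.

**Uniform law.** Here $c_\pm^2=1/3$ and $\lambda=\beta/2$. Hence $R=(1+2\beta)/(1+3\beta)$, which decreases to $3/4$ as $p\to1$.

**Power laws.** Let $\mathbb P(Y>t)=(1-t)^\nu$ on $[0,1]$, with $\nu>0$. Then $T=(1-e)/(\nu+1)$ and $c_+^2=\nu/(\nu+2)$. It follows that $v=\gamma=\nu/(\nu+1)$ and $\lambda\to\gamma$. Therefore $R\to2\gamma^2+\gamma/2$.

**Exponential and Gaussian laws.** In both cases $fT/\alpha\to1$, $c_+\to1$ and $T/S\to0$, so $R\to5/2$. The simulations of [1] use Gaussian errors, for which (1) already gives $R\approx1.17$ at $p=1/2$.

**A symmetric unimodal law.** Mix the uniform laws on $[-\eta,\eta]$ and $[-1,1]$ with weights $1-\eta$ and $\eta$. Choose $p$ so that $e=2\eta$, and let $\eta\to0$. Then $c_+^2=1/3$, $\alpha\to0$, $S=O(\eta)$, $\lambda=O(S)$ and $Sc_-\le2$. By (1), $R\to1/4$.

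**Irregular exponential tails.** Choose $0=t_0<t_1<\cdots\to\infty$ with $t_{k+1}-t_k\to0$. Let $\mathbb P(Y>t)=\exp(-H(t))$ for $t\ge0$, where $H$ is continuous and strictly increasing with $H(t_k)=t_k$. Then $H(t)-t\to0$. Hence $T\to1$, $c_+\to1$, $S\to\infty$ and $c_-\to0$. Moreover $\lambda\le TH'(e)$, and $d\tau/de\to1$ by (A7) below.

If $H$ is singular, then $\lambda=0$ at almost every level, and $\overline R=1/2$. Alternatively, let $H'(t)$ be $\exp(-t)$ plus one smooth nonnegative bump in each $(t_k,t_{k+1})$, with supports of finite total length. Then $R\to1/2$ off these supports.

## 5. Conclusions and Prospects

At matched regular levels, replacing the VaR by an expectile leaves the local minimax rate unchanged and multiplies the squared error by $R$. Under log-concavity, the greatest possible gain is approached in the tail of the uniform law. For unbounded losses with a density, the expectile shortfall can be more accurate at most high levels. The remaining levels then cost so much that the upper limit of the average ratio is still at least $5/2$.

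These conclusions concern estimation accuracy only. In Theorem 1 the level is fixed as $n$ grows, and levels depending on $n$ are not covered. The exact range of $R$ over log-concave laws at one prescribed level also remains open.

## Appendix A

The letter $C$ denotes constants that do not depend on $n$ or on the field in $\mathcal P_n$.

**Proof of Theorem 1.** Take any sequence of fields in $\mathcal P_n$, and bandwidths with $r\to0$ and $m\to\infty$. Put
$$\delta=\|h_{\mathfrak z}\|+r^b+m^{-1/2},\qquad \bar h=\frac{\mathbb E[K_{\mathbf 0}h_{A_{\mathbf 0}}]}{\mathbb EK_{\mathbf 0}},\qquad Z(g)=\frac{\sum_{\mathbf i}\{K_{\mathbf i}g(B_{\mathbf i})-\mathbb E[K_{\mathbf i}g(B_{\mathbf i})]\}}{(n\mathbb EK_{\mathbf 0}^2)^{1/2}}.$$
Then $\delta\to0$ and $\|\bar h\|\le\delta$. For $g$ centered under $F$,
$$\int g\,d\widehat F=\frac{n\mathbb EK_{\mathbf 0}}{\sum_{\mathbf i}K_{\mathbf i}}\Big(\langle\bar h,g\rangle+m^{-1/2}Z(g)\Big),\qquad \int g\,dF_{\mathfrak z}=\langle h_{\mathfrak z},g\rangle .$$
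The leading fraction tends to one in probability, by Lemma A1 with $g=1$.

These identities, the Cauchy–Schwarz inequality and the variance bound of Lemma A1 show that $\widehat F$ and $F_{\mathfrak z}$ satisfy the conditions of Lemma A2. For condition (ii), note that $\|\mathbb 1_{y>t_n}-\mathbb 1_{y>e}\|\to0$, because $F$ has no atom at $e$. For condition (iii), use Fubini's theorem and the bound $\mathbb E|Z(g)|\le C$ for $|g|\le1$. Subtracting the two expansions gives
$$\Theta_j(\widehat F)-\Theta_j(F_{\mathfrak z})=\langle\bar h-h_{\mathfrak z},g_j\rangle+m^{-1/2}Z(g_j)+o_P(\delta),\tag{A1}$$
where $Z(g_j)$ converges in law to $\mathcal N(0,V_j)$. This proves (b).

*Upper bound in (a).* Fix $\eta\in(0,1)$. Take $r^b=\varepsilon_n$ and $K(s)=1+\eta-s^b$ on $[0,1]$, and let $W=\varepsilon_nK_{\mathbf 0}$. Since $W\ge(1+\eta)(\varepsilon_n-d(A_{\mathbf 0},\mathfrak z)^b)_+$, (2) gives $n\mathbb EW^2\ge(1+\eta)^2\zeta^2$. In particular, $\delta=O(\varepsilon_n)$. By (H4),
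$$\frac{|\langle\bar h-h_{\mathfrak z},g_j\rangle|}{\sqrt{V_j}}\le\frac{\mathbb E[W\,d(A_{\mathbf 0},\mathfrak z)^b]}{\mathbb EW}=(1+\eta)\varepsilon_n-\frac{\mathbb EW^2}{\mathbb EW}\le(1+\eta)\big(\varepsilon_n-\zeta m^{-1/2}\big).$$
By (A1), each one-sided error probability at $\Delta=(1+2\eta)\sqrt{V_j}\,\varepsilon_n$ has upper limit at most $\Phi(-(1+\eta)\zeta)<\Phi(-\zeta)$. The sequence of fields was arbitrary, so this holds uniformly over $\mathcal P_n$.

*Lower bound in (a).* Choose a bounded centered $g$ with $\|g\|=1$ and $\langle g,g_j\rangle>(1-\eta)\sqrt{V_j}$. Let $\mathbb P_\pm$ be the fields with independent sites and
$$h_x^\pm=\pm(1-\eta)\big(\varepsilon_n-d(x,\mathfrak z)^b\big)_+\,g\qquad(x\in\mathcal F).$$
They belong to $\mathcal P_n$ for large $n$. By Lemma A2, their targets eventually lie on opposite sides of $\Theta_j(F)$, each at a distance greater than $\Delta=(1-\eta)^2\sqrt{V_j}\,\varepsilon_n$.

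Put $X_{\mathbf i}=h^+_{A_{\mathbf i}}(B_{\mathbf i})$ and $\zeta'=(1-\eta)\zeta$. The log-likelihood ratio is $\sum_{\mathbf i}\ln\{(1+X_{\mathbf i})/(1-X_{\mathbf i})\}$. We have $|X_{\mathbf i}|\le C\varepsilon_n$, $n\mathbb E_\pm X_{\mathbf 0}=\pm\zeta'^2$ and $n\mathbb E_\pm X_{\mathbf 0}^2\to\zeta'^2$. By Lindeberg's theorem, its limit law under $\mathbb P_\pm$ is $\mathcal N(\pm2\zeta'^2,4\zeta'^2)$.

By the Neyman–Pearson lemma, the two error probabilities of any test add up to at least $2\Phi(-\zeta')-o(1)$. Apply this to the test that compares $\widetilde\Theta$ with $\Theta_j(F)$. Since $\Phi(-\zeta')>\Phi(-\zeta)$, we get $\Delta_{n,j}\ge\Delta$ for large $n$. Letting $\eta\to0$ completes the proof. □

**Lemma A1.** *In the setting of the preceding proof, uniformly over $|g(y)|\le1+|y|$,*
$$\operatorname{Var}Z(g)\le\sup_{d(x,\mathfrak z)\le r}\int g^2\,dF_x+o(1).$$
*For each fixed such $g$, $Z(g)$ converges in law to $\mathcal N(0,\|g\|^2)$.*

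**Proof of Lemma A1.** Write $\phi=\phi(r)\to0$ and $Y_{\mathbf i}=K_{\mathbf i}g(B_{\mathbf i})$. We use the standard covariance inequalities [19]: for variables with strong mixing coefficient $\varrho$, $|\operatorname{Cov}(X,X')|\le C\varrho^{1-2/s}\|X\|_{L^s}\|X'\|_{L^s}$ when $2<s\le\infty$. Together with (H1)–(H3), they give
$$|\operatorname{Cov}(Y_{\mathbf 0},Y_{\mathbf i})|\le C\min\big\{\phi^{1+1/a},\ \phi^{2/q}|\mathbf i|^{-\theta(1-2/q)}\big\}\qquad(\mathbf i\ne\mathbf 0).$$
Use the first bound for $|\mathbf i|\le\phi^{-1/(2aN)}$ and the second beyond. Since $\theta>2aN+qN/(q-2)$, the sum over $\mathbf i\neq\mathbf 0$ is $o(\phi)$. Hence, uniformly over finite sets $\mathcal X$,
$$\operatorname{Var}\sum_{\mathbf i\in\mathcal X}Y_{\mathbf i}=|\mathcal X|\big(\mathbb EY_{\mathbf 0}^2+o(\phi)\big).\tag{A2}$$
This proves the first claim. It also gives $\operatorname{Var}Z(g\mathbb 1_{|y|>M})\le CM^{2-q}+o(1)$ for $M\ge1$. It therefore suffices to prove the second claim for bounded $g$. In that case (H4) gives $\mathbb EY_{\mathbf 0}^2/\mathbb EK_{\mathbf 0}^2\to\|g\|^2$.

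Fill the rectangle with cubes of side $P=\lfloor n^{1/(8aN)}\rfloor$, separated by gaps of width $P'=\lfloor P/\ln n\rfloor$. The remaining $o(n)$ sites are negligible by (A2). By (H1) and the covariance inequality with $s=\infty$, the characteristic function of the sum over the cubes differs from the product of their characteristic functions by at most $Cn(P')^{-\theta}\to0$.

It remains to check Lindeberg's condition for the centered sum $\Sigma$ over one cube. If $\phi\ge n^{-1/2}$, then $|\Sigma|\le CP^N=o(\sqrt{n\phi})$. If $\phi<n^{-1/2}$, then $|\Sigma|\le C(\nu+1)$, where $\nu$ counts the sites of the cube with $K_{\mathbf i}\ne0$. Since $n\phi\to\infty$, for each $\eta>0$ and large $n$ we then have
$$\mathbb E\big[\Sigma^2\mathbb 1_{|\Sigma|>\eta\sqrt{n\phi}}\big]\le C\,\mathbb E[\nu(\nu-1)]\le CP^{2N}\phi^{1+1/a}=o(P^N\phi).$$
There are at most $n/P^N$ cubes, so the condition holds. □

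**Lemma A2.** *Let $p$ be regular and $\delta\to0$. Let $G$ be a sequence of random laws, and put $\alpha_G(t)=G((t,\infty))$ and $D(t)=(\alpha_G(t)-\alpha_F(t))/\delta$. Suppose that:*

*(i) $\int(y-e)_+\,d(G-F)$ and $\int(e-y)_+\,d(G-F)$ are $O_P(\delta)$, and $D(t)=O_P(1)$ for each $t$;*

*(ii) $D(t_n)-D(e)=o_P(1)$ for every deterministic sequence $t_n\to e$;*

*(iii) $\int_{|t-e|\le\eta_n}|D(t)|\,dt=o_P(1)$ for every deterministic sequence $\eta_n\to0$.*

*Then $\Theta_j(G)-\Theta_j(F)=\int g_j\,dG+o_P(\delta)$ for $j\in\{E,Q\}$.*

**Proof of Lemma A2.** By (ii) and regularity, $\{\alpha_G(e+s\delta)-\alpha_G(e)\}/\delta\to-fs$ in probability for each $s$. By monotonicity, the convergence is uniform on bounded sets of $s$.

The function $t\mapsto\int\{p(y-t)_+-(1-p)(t-y)_+\}\,dG$ is $O_P(\delta)$ at $e$. Its slope is
$$-p\alpha_G(t)-(1-p)(1-\alpha_G(t))\le-\min(p,1-p).$$
Thus its zero $e'=e_p(G)$ is $e+O_P(\delta)$, and $\alpha_G=\alpha+o_P(1)$ uniformly between $e$ and $e'$. Using $p\alpha T=(1-p)\beta S$, we obtain, up to terms $o_P(\delta)$,
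$$e'-e=\frac{ST}{S+T}\int\psi\,dG,\qquad \alpha_G(e')=\alpha_G(e)-f(e'-e),$$
$$\int(y-e')_+\,dG=\int(y-e)_+\,dG-\alpha(e'-e).$$
Substitution in $\Theta_E(G)=e'+\int(y-e')_+\,dG/\alpha_G(e')$ proves the claim for $j=E$.

Now let $t_G$ be the lower $(1-\alpha)$-quantile of $G$. The distribution function of $F$ is strictly increasing around $e$, so (i) gives $t_G\to e$ in probability. Since $\int_e^{t_G}(\alpha_F(t)-\alpha)\,dt\le0$,
$$0\le\Theta_Q(F)+\int g_Q\,dG-\Theta_Q(G)=\frac1\alpha\int_e^{t_G}(\alpha_G(t)-\alpha)\,dt\le\frac\delta\alpha\int_e^{t_G}D(t)\,dt .$$
The last term is $o_P(\delta)$ by (iii). □

**Proof of Theorem 2.** A log-concave density is positive and continuous inside its support, so every level is regular. As in [20], we use the function $I=F'\circ F^{-1}$. It is concave on $(0,1)$, because $I'=(\ln F')'\circ F^{-1}$ almost everywhere.

Take a supporting line $I(s)\le f\cdot\{1+k(s-\beta)\}$ at $\beta$. Since $I>0$, the numbers $\xi_+=k\alpha$ and $\xi_-=-k\beta$ are at least $-1$. Define
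$$J_+(s)=\frac{f}{I(\beta+\alpha s)},\qquad J_-(s)=\frac f{I(\beta-\beta s)},$$
$$\mu_\pm=\int_0^1(1-s)J_\pm(s)\,ds,\qquad u_\pm=\frac3{\mu_\pm}\int_0^1s(1-s)J_\pm(s)\,ds .$$
Let $V$ be uniform on $(0,1)$. The excesses above and below $e$ have the laws of $(\alpha/f)\int_0^VJ_+$ and $(\beta/f)\int_0^VJ_-$. Hence $T=\alpha\mu_+/f$ and $S=\beta\mu_-/f$. Writing $L=2\lambda/\beta$, we get
$$\frac1L=\frac\beta{2\mu_+}+\frac\alpha{2\mu_-}.$$
Lemma A3 applies to $(J_\pm,\xi_\pm)$. Since $\beta\xi_++\alpha\xi_-=0$, it yields
$$1\le L\le2,\qquad L-1\ge1-\frac1L\ge\frac{k\alpha\beta}3(u_--u_+),\tag{A3}$$
$$\frac{u_\pm^2}3\le c_\pm^2\le1,\qquad u_\pm\ge\Big(1+\frac{\xi_\pm}3\Big)^{-1/2}.\tag{A4}$$

*Upper bound.* Insert $\lambda\le\beta$ and $c_-\le1$ in (1). The resulting expression is monotone in $c_+^2\in[0,1]$, so
$$R\le\frac{(1+\beta)^2c_+^2+\beta(1+\alpha)}{c_+^2+\beta}\le\max\Big\{1+\alpha,\ \frac{1+4\beta}{1+\beta}\Big\}<\frac52 .$$

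*Lower bound.* By (1), the inequality $R>3/4$ is equivalent to
$$c_+^2(1+4L\beta+L^2\beta^2)+L^2\beta(1+\alpha c_-^2)>3\beta .$$
By (A4), it is enough to prove
$$\Gamma:=u_+^2\big(1/\beta+4L+L^2\beta\big)+L^2(3+\alpha u_-^2)>9.$$
Note that $1/\beta+4+\beta=6+\alpha^2/\beta$. If $u_+\ge1$, the claim follows from $L\ge1$.

Suppose that $u_+<1$. Then $k>0$ by (A4). Put
$$\xi=k\alpha,\qquad\kappa=k\beta\in(0,1],\qquad u_0=(1+\xi/3)^{-1/2},\qquad w=(1-\kappa/3)^{-1/2},$$
so that $u_0\le u_+<1<w\le u_-$. In $\Gamma$, replace $u_-$ by $w$ and $L^2$ by $1+2(L-1)$, which can only decrease it. The coefficient of $L-1$ is then
$$(4+2\beta)u_+^2+6+2\alpha w^2\ge6(1+u_+^2).$$
By (A3), $\Gamma-9\ge\Psi(u_+)$, where
$$\Psi(u)=u^2\Big(6+\frac{\alpha^2}\beta\Big)-6+\alpha w^2+2\kappa\alpha(1+u^2)(w-u).$$
We have $\alpha/\beta=\xi/\kappa\ge\xi$. Hence, on $[u_0,1]$,
$$\tfrac12\Psi'(u)\ge\alpha u_0(6+\xi)-2\alpha\ge\alpha(3/u_0-2)>0 .$$
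It remains to show that $\Psi(u_0)>0$. The definitions give
$$6(1-u_0^2)=2\alpha ku_0^2,\qquad\frac\alpha\beta=\frac k\kappa-1,\qquad ku_0^2=(3-\kappa)(w^2-u_0^2).$$
Therefore
$$\frac{\Psi(u_0)}{\alpha(w^2-u_0^2)}=\frac3\kappa-6+2\kappa+2\kappa\,\frac{1+u_0^2}{w+u_0}.\tag{A5}$$
The last fraction exceeds $1/2$, since $2+2u_0^2-u_0\ge15/8>\sqrt{3/2}\ge w$. So (A5) exceeds $3(1-\kappa)^2/\kappa\ge0$, which proves (a).

For (b), a positive variable with a nonincreasing density has the law of $VX$, with $X\ge0$ independent of $V$ (Khinchine's representation). Hence $1+c_+^2\ge\mathbb EV^2/(\mathbb EV)^2=4/3$, and $R\ge c_+^2/(c_+^2+\beta)>1/4$. Sharpness was shown in Section 4. □

**Lemma A3.** *Let $\xi\ge-1$. Let $1/J$ be positive and concave on $[0,1)$, with $J(0)=1$ and $1/J(s)\le1+\xi s$. Define $\mu$ and $u$ from $J$ as above, and let $c$ be the coefficient of variation of $X=\int_0^VJ$. Then*
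$$\mu\le1,\qquad\frac1{2\mu}\le\min\Big\{1+\frac\xi3,\ 1+\frac{\xi u}3\Big\},\qquad\frac{u^2}3\le c^2\le1,\qquad u\ge\Big(1+\frac\xi3\Big)^{-1/2}.$$

**Proof of Lemma A3.** By concavity, $(1-s)J(s)$ is nonincreasing. Thus $\mathbb EX=\mu\le1$ and
$$\mathbb EX^2=2\int_0^1J(s)\int_s^1(1-t)J(t)\,dt\,ds\le2\mu\int_0^1(1-s)J(s)\,ds=2\mu^2 .$$
This is the classical bound $c\le1$ for increasing failure rates [21]. Next,
$$\operatorname{Cov}(X,V)=\frac12\int_0^1s(1-s)J(s)\,ds=\frac{\mu u}6 .$$
Since $\operatorname{Var}V=1/12$, the Cauchy–Schwarz inequality gives $c^2\ge u^2/3$.

Integrating $(1+\xi s)J(s)\ge1$ against $1-s$ gives $2\mu(1+\xi u/3)\ge1$. Jensen's inequality gives
$$2\mu\ge\int_0^1\frac{2(1-s)}{1+\xi s}\,ds\ge\frac1{1+\xi/3}.$$

For the last claim, consider $1/\{(1+\xi s)J(s)\}$. It is a concave function divided by a positive affine one, so its upper level sets are intervals. It is largest at $s=0$, and hence nonincreasing. Chebyshev's inequality for the nondecreasing functions $s$ and $(1+\xi s)J(s)$ now gives
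$$u\ge u^*:=3\int_0^1\frac{s(1-s)}{1+\xi s}\,ds\Big/\int_0^1\frac{1-s}{1+\xi s}\,ds .$$
We have $u^*=1$ at $\xi=0$ and $u^*=3/2$ at $\xi=-1$, which settles these two cases. For the others, put
$$\rho=\sqrt{1+\xi/3},\qquad M=1+\frac{\xi}{3\rho}>0,\qquad \ell(\xi)=(1+\xi)\ln(1+\xi)-\xi,\qquad\tilde\ell(\xi)=\frac{\xi^2}{2M}.$$
Integration gives $1+\xi u^*/3=\xi^2/(2\ell)$, so that
$$\frac\xi3\Big(u^*-\frac1\rho\Big)=\frac{\xi^2}2\Big(\frac1\ell-\frac1{\tilde\ell}\Big).\tag{A6}$$
We have $(1+\xi)\ell'-\ell-\xi=0$. Using $M=1+\rho-1/\rho$, $\rho'=1/(6\rho)$ and $1+\xi=3\rho^2-2$, we find
$$(1+\xi)\tilde\ell'-\tilde\ell-\xi=\frac{\xi^2(\rho-1)^2(3\rho^2+8\rho+2)}{12\rho^3M^2}\ge0 .$$
Thus $(\tilde\ell-\ell)/(1+\xi)$ is nondecreasing on $(-1,\infty)$ and vanishes at zero. It follows that $\xi(\tilde\ell-\ell)\ge0$, and (A6) gives $u^*\ge1/\rho$. □

**Proof of Theorem 3.** Let $e$ range over the interior of the support, and put
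$$\pi_+=\mathbb E(Y-e)_+,\qquad\pi_-=\mathbb E(e-Y)_+,\qquad\pi_2=\mathbb E(Y-e)_+^2 .$$
Their derivatives in $e$ are $-\alpha$, $\beta$ and $-2\pi_+$ almost everywhere. The expectile equation reads $\tau=\ln(\pi_-/\pi_+)$. Hence $e\mapsto\tau$ is a locally bi-Lipschitz bijection onto $\mathbb R$, with
$$\frac{d\tau}{de}=\frac1S+\frac1T.\tag{A7}$$
In particular, Lebesgue's differentiation theorem shows that almost every level is regular. Since $1+c_+^2=\alpha\pi_2/\pi_+^2$, we also have, almost everywhere,
$$\frac d{d\tau}\ln\frac{\pi_2}{\pi_+^2}=\frac{ST}{S+T}\Big(\frac{2\alpha}{\pi_+}-\frac{2\pi_+}{\pi_2}\Big)=\frac{S}{S+T}\,v\le v.\tag{A8}$$

*(a)* If $F$ has a density, then $\ln\alpha$ is locally absolutely continuous in $\tau$, with derivative $-\lambda$. As $1+c_+^2=2/(2-v)$, the function $v$ is locally absolutely continuous too, and (A8) becomes
$$\frac{v'}{2-v}\le v-\lambda.\tag{A9}$$
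Put $\sigma=4\Lambda+1/2\le9/2$. Expanding both sides verifies the identity
$$\lambda^2+\Big(\lambda+\frac12\Big)v-\sigma\lambda+2\Lambda^2=(\lambda-v)^2+2(v-\Lambda)^2+(\sigma-3v)(v-\lambda).$$
The left side increases with $v$ and is nonnegative at $v=\sigma/3$. It is therefore at least $(\sigma-3v)_+(v-\lambda)$ for every $v$. By (4) and (A9),
$$R\ge\sigma\lambda-2\Lambda^2+\frac d{d\tau}\Omega(v),\qquad\Omega(v)=\int_0^v\frac{(\sigma-3s)_+}{2-s}\,ds .$$
Here
$$0\le\Omega\le\int_0^{3/2}\frac{9/2-3s}{2-s}\,ds=\frac92-3\ln2<\frac52 .$$
Integrate over $[\tau_0,\tau_0+U]$ and use $\int\lambda\,d\tau\ge\Lambda U$. Since $\sigma\Lambda-2\Lambda^2=2\Lambda^2+\Lambda/2$, this proves (3). The bound on $\overline R$ follows because $\limsup_{U\to\infty}\Lambda=\gamma$.

*(b)* We show that $\gamma=1$ whenever $F$ is unbounded above, with or without a density. Otherwise, for some $\eta\in(0,1)$ and all large $e$,
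$$\alpha\ge(\pi_+/\pi_-)^{1-\eta}\ge\{\pi_+/(2e)\}^{1-\eta}.$$
Then $-d(\pi_+^\eta)/de\ge\eta(2e)^{\eta-1}$. The right side is not integrable in $e$ at infinity, which contradicts $\pi_+\ge0$.

If instead $F$ is bounded above and has a density bounded by $C$, then $\pi_+\ge\alpha^2/(2C)$ and $\pi_-$ is bounded. Hence $\tau\le2\ln(1/\alpha)+O(1)$ and $\gamma\ge1/2$. Both bounds now follow from (a).

*(c)* Inequality (A8) needs no density. Integrating it, and using $\pi_2/\pi_+^2\ge1/\alpha$ at the right endpoint, gives
$$\int_{\tau_0}^{\tau_0+U}v\,d\tau\ge\ln\frac1{\alpha(\tau_0+U)}-O(1).$$
By (4), $\min(R,1)\ge v/2$. Since $\gamma=1$, the bound follows. The examples required in (a)–(c) were given in Section 4. □
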